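\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\rdp}{\mathbb{R}^{d'}}
\newcommand{\prd}{\mathcal{P}^p(\mathbb{R}^{d})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dirac}{\boldsymbol{\delta}}

\title{Criterion and modulus of stability for a mean field type control system with a major agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

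\begin{abstract}
We study a major agent interacting with a continuum of minor agents. All agents use relaxed controls with values in compact sets, and the dynamics have sublinear growth and satisfy a Lipschitz condition in the state variables. Averboukh proved that the motion is stable under perturbations of the dynamics, initial data and controls when the controls of the major and minor agents enter the dynamics additively. We remove this assumption and show that a motion is stable if and only if additivity holds along this motion on the supports of the controls in use. For dynamics that are also Lipschitz in time and in the controls, we bound the modulus of stability from both sides by optimal transport functionals. In the $1$-Wasserstein setting, with the deviation measured at the terminal time and in the time integral, the two bounds agree up to a constant factor for every choice of controls. We derive sharp rates for several classes of controls and give an application to a Stackelberg game.

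\medskip\noindent\textbf{MSC:} 49N80, 49J45, 49Q22, 91A65.
\end{abstract}

\section{Introduction}

A large population of identical agents guided by a few distinguished ones is commonly studied in the mean field limit, which couples an ordinary differential equation with a flow of probabilities~\cite{BPTT,FPR}. Existence theorems for optimal controls and equilibria require the motion to be continuous in a weak topology on the controls. Quantitative estimates for such flows, on the other hand, are usually expressed through a strong distance between the controls or the velocity fields. Examples are the estimates in~\cite{BPTT}, the Filippov estimates of Bonnet-Weill and Frankowska~\cite{BF}, and the estimates under the Osgood condition of Inversi and Stefani~\cite{IS}. These distances need not be small for weakly convergent controls.

Our starting point is the paper of Averboukh~\cite{Av}, in which each minor agent chooses a relaxed control $u$ and the major agent chooses a relaxed control $v$. Its main theorem gives stability of the motion, without a rate, when the dynamics of the minor agents are \emph{separated}:
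\begin{equation}\label{eq:sep}
f(t,x,m,y,u,v)=f_I(t,x,m,y,u)+f_{II}(t,x,m,y,v).
\end{equation}
Thus the major agent's control cannot change the instantaneous effect of a minor agent's control. The obstacle in the general case is classical: two oscillating controls can resonate, so that the product of relaxed controls is not jointly continuous. It lies behind Warga's hyperrelaxed controls~\cite{Warga} and appears in game and team theory as the loss of independence under weak limits~\cite{SY,Stinch}. The fiber product lemma~\cite{CR} restores continuity if one of the factors converges pointwise in time. Joint relaxed controls of two players come from differential games~\cite{KS} and were used in the mean field setting in~\cite{AvKS}.

We keep the growth and Lipschitz conditions of~\cite{Av}, drop~\eqref{eq:sep}, and obtain the following.
\begin{itemize}
\item A motion is stable if and only if $f$ is separated along it on the supports of the controls (Theorem~\ref{th:criterion}). For continuous $f$, condition~\eqref{eq:sep} is equivalent to the stability of all motions.
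\item For dynamics that are also Lipschitz in $(t,u,v)$, the modulus of stability of each motion is bounded from both sides by optimal transport functionals (Theorem~\ref{th:modulus}). If the Wasserstein exponent $p$ equals $1$ and the deviation is the sum of a terminal and an integral term, this determines the modulus up to a constant factor. In dual form, the modulus measures how well $f$ can be approximated along the motion by separated functions. For $p>1$, and for the deviation taken uniformly in time, our bounds need not agree.
\item Under the same assumptions, separated dynamics have the sharp H\"older exponent $(p+1)/(2p)$, or $1/2$ uniformly in time. Without separation, if $p=1$, $f$ is affine in $u$ and the controls are H\"older functions with exponents $\sigma_1,\sigma_2$, the motion is Lipschitz stable under Young's condition $\sigma_1+\sigma_2>1$. This threshold is sharp (Theorem~\ref{th:rates}).
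\end{itemize}
We are not aware of earlier versions of the criterion or of the two-sided bound. The proofs use standard tools of optimal transport~\cite{AGS}. The result on H\"older controls also uses Young's argument~\cite{Young}, which underlies the sewing lemma~\cite{BZ,Gub}.

Sections~\ref{sect:notation} and~\ref{sect:system} fix the notation and describe the system, and Section~\ref{sect:main} states the results. The motion is constructed in Section~\ref{sect:existence}. Section~\ref{sect:stability} contains the stability analysis, which is applied to a Stackelberg game in Section~\ref{sect:game}. The appendices contain a sewing estimate and the examples showing sharpness.

\section{General notation}\label{sect:notation}

We fix $T>0$, $p\in[1,\infty)$, integers $d,d'\geq1$ and compact metric spaces $(U,d_U)$, $(V,d_V)$.
\begin{itemize}
\item The Euclidean norm is $|\cdot|$, the $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\dirac_z$ is the Dirac measure. A product of metric spaces carries the sum of the metrics.
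\item $\prd$ is the space of probabilities with $\varsigma_p(m)\triangleq(\int|x|^pm(dx))^{1/p}<\infty$, endowed with the Wasserstein metric $W_p$. Convergence in $W_p$ is equivalent to narrow convergence together with uniform integrability of the $p$-th moments, and a set with uniformly integrable $p$-th moments is relatively compact \cite[Proposition 7.1.5]{AGS}. We put
\[\mathbb{K}_c\triangleq\{(m,y)\in\prd\times\rdp:\varsigma_p(m)\leq c,\ |y|\leq c\}.\]
\item For a compact metric space $Z$, the set $\Lambda(Z)$ of relaxed controls consists of the measures on $[0,T]\times Z$ whose first marginal is the Lebesgue measure. We write $\gamma(d(t,z))=\gamma_t(dz)dt$, with $\gamma_t$ chosen jointly Borel in $(t,\gamma)$, and
\[\langle\varphi,\gamma\rangle_t\triangleq\int_{[0,t]\times Z}\varphi\,d\gamma.\]
A control is \emph{ordinary} if $\gamma_t=\dirac_{z(t)}$ for a.e.\ $t$.
\item $\dd$ is the $1$-Wasserstein distance between elements of $\Lambda(Z)$, regarded as measures of mass $T$. It metrizes narrow convergence. The space $\Lambda(Z)$ is compact, the ordinary controls are dense in it, and
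\begin{equation}\label{eq:young}
\dd(\gamma^k,\gamma)\to0\quad\Longrightarrow\quad\max_t|\langle\varphi,\gamma^k-\gamma\rangle_t|\to0
\end{equation}
for every bounded Borel $\varphi$ that is continuous in $z$. See \cite[Chapter IV]{Warga}; uniformity in $t$ follows from equicontinuity.
\item $\mathcal{U}\triangleq\Lambda(U)$, $\mathcal{V}\triangleq\Lambda(V)$, $\mathcal{W}\triangleq\Lambda(U\times V)$. The marginals of $\gamma\in\mathcal{W}$ are $\gamma^U\in\mathcal{U}$ and $\gamma^V\in\mathcal{V}$. They are $1$-Lipschitz functions of $\gamma$. The product $\xi\odot\zeta\in\mathcal{W}$ of $\xi\in\mathcal{U}$ and $\zeta\in\mathcal{V}$ is given by $(\xi\odot\zeta)_t=\xi_t\otimes\zeta_t$. If $\gamma^V$ is ordinary, then $\gamma=\gamma^U\odot\gamma^V$.
\item $\Pi(\xi,\zeta)$ is the set of \emph{couplings} of $\xi$ and $\zeta$, that is, of measures $\eta(d(s,u,t,v))$ with $(s,u)$-marginal $\xi$ and $(t,v)$-marginal $\zeta$. The two times may differ. The \emph{lag} of $\eta$ is
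\[\ell(\eta)\triangleq\int|s-t|\,d\eta,\]
and $\gamma[\eta]\in\mathcal{W}$ is its $(t,u,v)$-marginal. Thus $\gamma[\eta]^V=\zeta$ and $\dd(\gamma[\eta]^U,\xi)\leq\ell(\eta)$. We denote by $\eta^0$ the coupling with zero lag and $\gamma[\eta^0]=\xi\odot\zeta$.
\end{itemize}

\section{Mean field type control system with coupled controls}\label{sect:system}

The state $x\in\rd$ of a minor agent and the state $y\in\rdp$ of the major agent evolve according to
\[\dot x=f(t,x,m(t),y,u,v),\qquad \dot y=g(t,y,m(t),v),\]
where $m(t)\in\prd$ is the distribution of the minor agents. Fix $A>0$. All dynamics in the paper satisfy the following two conditions.
\begin{itemize}
\item[(H1)] The functions $f$, $g$ are Borel, are continuous for each fixed $t$, and
\[|f|\leq A(1+|x|+\varsigma_p(m)+|y|),\qquad |g|\leq A(1+\varsigma_p(m)+|y|).\]
\item[(H2)] For every $c$ there is $B_c>0$, depending on $(f,g)$, such that for $(m,y),(m',y')\in\mathbb{K}_c$ and all values of the other arguments
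\begin{align*}
|f(t,x,m,y,u,v)-f(t,x',m',y',u,v)|&\leq B_c(|x-x'|+W_p(m,m')+|y-y'|),\\
|g(t,y,m,v)-g(t,y',m',v)|&\leq B_c(W_p(m,m')+|y-y'|).
\end{align*}
\end{itemize}

Let $(x_0,\gamma)$ be a random element of $\rd\times\mathcal{W}$ with $m_0\triangleq\Law(x_0)\in\prd$, and let $y_0\in\rdp$, $\zeta\in\mathcal{V}$. The \emph{extended system} is
\begin{equation}\label{eq:system}
\begin{split}
X(t)&=x_0+\int_{[0,t]\times U\times V}f(\tau,X(\tau),m(\tau),y(\tau),u,v)\,d\gamma,\qquad m(t)=\Law(X(t)),\\
y(t)&=y_0+\int_{[0,t]\times V}g(\tau,y(\tau),m(\tau),v)\,d\zeta.
\end{split}
\end{equation}
Its unknowns are a continuous process $X$ with $\|\max_t|X(t)|\|_p<\infty$ and a continuous function $y$. We call $(m(\cdot),y(\cdot))$ its motion and put
\begin{gather*}
\kappa\triangleq1+|x_0|,\qquad N_0\triangleq1+\varsigma_p(m_0)+|y_0|,\\
F(t,u,v)\triangleq f(t,X(t),m(t),y(t),u,v),\qquad\psi(t,v)\triangleq g(t,y(t),m(t),v).
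\end{gather*}
Note that $\kappa$ and $F$ are random.

\begin{definition}\label{def:motion}
A \emph{data set} is a tuple $D=(f,g,y_0,\alpha,\zeta)$, where $\alpha$ is a probability on $\rd\times\mathcal{U}$ with first marginal $m_0\in\prd$. Its \emph{motion} $\mathscr{X}[D]$ is the motion of~\eqref{eq:system} with $\gamma=\xi\odot\zeta$ and $\Law(x_0,\xi)=\alpha$. A \emph{correlated motion} of $D$ is the motion of~\eqref{eq:system} for any $(x_0,\gamma)$ such that $\Law(x_0,\gamma^U)=\alpha$ and $\gamma^V=\zeta$ a.s.
\end{definition}

For separated $f$, the pair $\mathscr{X}[D]$ is the motion defined in~\cite{Av}. Once $D$ is fixed, the symbols $X,m,y,F,\psi$ refer to the solution with $\gamma=\xi\odot\zeta$.

Given two motions, we write $w(t)\triangleq W_p(m(t),m'(t))+|y(t)-y'(t)|$ and use the distances
\[\rho\triangleq w(T)+\int_0^Tw(t)\,dt,\qquad\rho_\infty\triangleq\max_{t\in[0,T]}w(t).\]
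The first one controls Lipschitz terminal and running payoffs depending on $(m,y)$. Clearly, $\rho\leq(1+T)\rho_\infty$. Convergence of motions always means convergence in $\rho_\infty$.

\section{Main results}\label{sect:main}

The first statement is of a standard type and justifies Definition~\ref{def:motion}.

\begin{theorem}\label{th:existence}
Under {\rm(H1), (H2)}, system~\eqref{eq:system} has exactly one solution. The path $X$ is a Borel function of $(x_0,\gamma)$, and the motion depends on $(x_0,\gamma)$ only through its law.
\end{theorem}

\begin{definition}\label{def:conv}
We write $D^k\to D$ if
\begin{itemize}
\item $y_0^k\to y_0$, $W_p(m_0^k,m_0)\to0$ and $\dd(\zeta^k,\zeta)\to0$;
\item for some $c>N_0e^{3AT}$ and a.e.\ $t$, we have $f^k(t,\cdot)\to f(t,\cdot)$ and $g^k(t,\cdot)\to g(t,\cdot)$ uniformly on compact subsets of the region $(m,y)\in\mathbb{K}_c$;
\item $\alpha^k\to\alpha$ narrowly.
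\end{itemize}
The data set $D$ is \emph{stable} if $D^k\to D$ implies $\mathscr{X}[D^k]\to\mathscr{X}[D]$.
\end{definition}

\begin{theorem}\label{th:criterion}
Assume {\rm(H1), (H2)}, and let $D$ be a data set.
\begin{itemize}
\item[\rm(a)] If $D^k\to D$, then every subsequence of $\{\mathscr{X}[D^k]\}$ has a further subsequence converging to a correlated motion of $D$. Each correlated motion is the limit for some sequence $D^k\to D$ in which $f,g,y_0,m_0$ are unchanged.
\item[\rm(b)] The following are equivalent:
\begin{itemize}
\item[\rm(i)] $D$ is stable;
\item[\rm(ii)] $\mathscr{X}[D^k]\to\mathscr{X}[D]$ whenever $D^k\to D$ with $f,g,y_0,m_0$ unchanged;
\item[\rm(iii)] for $\alpha$-a.e.\ $(x_0,\xi)$, for a.e.\ $t$, and for all $u,u'\in\supp\xi_t$, $v,v'\in\supp\zeta_t$,
\begin{equation}\label{eq:nonres}
F(t,u,v)-F(t,u',v)-F(t,u,v')+F(t,u',v')=0.
\end{equation}
\end{itemize}
\end{itemize}
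\end{theorem}

Condition (iii) holds for separated $f$, which gives the stability theorem of~\cite{Av}.\footnote{With one adjustment: in~\cite{Av} the radius $c$ is compared with $N_0e^{2AT}$. The growth conditions permit the exponential rate $(3+\sqrt5)A/2$ (take $d=d'=1$, $m_0=\dirac_0$, $y_0=0$, and $f,g$ equal to their upper bounds), so we use $3A$.} It holds for arbitrary $f$ if at almost every time one of $\xi_t$, $\zeta_t$ is a Dirac measure. It also holds for $f=u_1v_1+u_2v_2$ if the minor agents mix only the coordinate $u_1$ and the major agent mixes only $v_2$.

\begin{corollary}\label{cor:universal}
Assume {\rm(H1), (H2)}, and let $f$ be continuous. All data sets with the dynamics $(f,g)$ are stable if and only if $f$ has the form~\eqref{eq:sep}.
\end{corollary}

For the quantitative results, fix $D$ and set $c\triangleq(N_0+1)e^{3AT}$. The next condition is imposed on the dynamics of $D$ only, and not on their perturbations.
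\begin{itemize}
\item[(H3)] For $(m,y)\in\mathbb{K}_c$, the function $f$ is Lipschitz in $(t,u,v)$ with constant $B_c(1+|x|)$, and $g$ is Lipschitz in $(t,v)$ with constant $B_c$.
\end{itemize}
The size of a perturbation $D'$ is
\[\begin{split}
\dist(D,D')\triangleq{}&\sup\frac{|f-f'|}{1+|x|}+\sup|g-g'|+|y_0-y_0'|+\dd(\zeta,\zeta')\\
&+\inf\big\||x_0-x_0'|+\kappa\,\dd(\xi,\xi')\big\|_p.
\end{split}\]
The suprema are over all arguments with $(m,y)\in\mathbb{K}_c$, and the infimum is over joint realizations of $(x_0,\xi)\sim\alpha$ and $(x_0',\xi')\sim\alpha'$. The weight $\kappa$ reflects the growth of $f$. If $m_0$ has compact support, the last term is comparable to $W_p(\alpha,\alpha')$. The \emph{moduli of stability} of $D$ are
\[\Omega(\delta)\triangleq\sup_{\dist(D,D')\leq\delta}\rho(\mathscr{X}[D],\mathscr{X}[D']),\qquad
\Omega_\infty(\delta)\triangleq\sup_{\dist(D,D')\leq\delta}\rho_\infty(\mathscr{X}[D],\mathscr{X}[D']).\]

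We compare them with quantities that involve only the unperturbed solution. For a coupling $\eta\in\Pi(\xi,\zeta)$, put
\[\Delta(\eta)\triangleq\langle F,\gamma[\eta]-\xi\odot\zeta\rangle_T.\]
For $q\in\{1,p\}$ and $\delta\geq0$, define the \emph{resonance functional}
\[R_q(\delta)\triangleq\sup\big\{\|\Delta(\eta)\|_q:\ \|\kappa\,\ell(\eta)\|_p\leq\delta\big\}.\]
Here the supremum is over all random triples $(x_0,\xi,\eta)$ with $\Law(x_0,\xi)=\alpha$ and $\eta\in\Pi(\xi,\zeta)$ a.s. Further, for a continuous scalar function $\varphi(t,u,v)$ and $L\geq0$, let
\[\mathcal{E}(\varphi,L)\triangleq\inf\langle\phi_I+\phi_{II}-\varphi,\xi\odot\zeta\rangle_T.\]
The infimum is over continuous functions $\phi_I(t,u)$, $\phi_{II}(t,v)$ such that $\phi_I+\phi_{II}\geq\varphi$ and $\phi_I$ is $L$-Lipschitz in $t$. This is the error of one-sided approximation of $\varphi$ by separated functions.

\begin{theorem}\label{th:modulus}
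Assume {\rm(H1)--(H3)}. For all $\delta\in(0,1]$,
\begin{align}
C^{-1}\big(\delta+R_1(\delta)\big)&\leq\Omega(\delta)\leq C\big(\delta^{\frac{p+1}{2p}}+R_p(\delta)\big),\label{eq:main}\\
C^{-1}\big(\delta+R_1(\delta)\big)&\leq\Omega_\infty(\delta)\leq C\big(\delta^{\frac12}+R_p(\delta)\big).\label{eq:main_inf}
\end{align}
The constant $C$ depends only on $T,p,d,A,B_c,N_0$ and the diameters of $U$, $V$. In particular, if $p=1$, then $\Omega(\delta)$ is comparable to $\delta+R_1(\delta)$ uniformly in the controls. In this case, moreover,
\begin{equation}\label{eq:dual}
R_1(\delta)=\min_{L\geq0}\Big\{L\delta+\E\max_{\nu\in\rd,\,|\nu|=1}\mathcal{E}(\nu\cdot F,L\kappa)\Big\}.
\end{equation}
\end{theorem}

For $p>1$, each of $R_1$ and $R_p$ can give the true size of $\Omega$; see Appendix~B.

One of the explicit rates below needs a mixed Lipschitz condition.
\begin{itemize}
\item[(H4)] The quotients $(f(t,x,m,y,u,v)-f(t,x,m,y,u',v))/d_U(u,u')$ satisfy on $\mathbb{K}_c$ the Lipschitz bounds in $(x,m,y)$ and $(t,v)$ required of $f$ in (H2), (H3), with a constant independent of $u\neq u'$.
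\end{itemize}
It follows from (H2), (H3) if $U\subset\mathbb{R}^n$ and $f$ is affine in $u$. Put
\[\omega_\theta(\delta)\triangleq\begin{cases}\delta^\theta,&0<\theta<1,\\ \delta\log(e/\delta),&\theta=1,\\ \delta,&\theta>1.\end{cases}\]

\begin{theorem}\label{th:rates}
Assume {\rm(H1)--(H3)}. The following bounds hold for $\delta\in(0,1]$ with constants independent of $\delta$.
\begin{itemize}
\item[\rm(a)] If $f$ is separated, then $\Omega(\delta)\leq C\delta^{(p+1)/(2p)}$ and $\Omega_\infty(\delta)\leq C\delta^{1/2}$.
\item[\rm(b)] Let $\zeta$ be an ordinary control $v(\cdot)$ such that, for some $\sigma\in(0,1]$ and $K>0$,
\[\int_0^{T-h}d_V(v(t+h),v(t))\,dt\leq Kh^\sigma,\qquad 0<h<T.\]
Then $\Omega(\delta)+\Omega_\infty(\delta)\leq C\delta^{\sigma/(1+\sigma)}$, whatever the controls of the minor agents.
\item[\rm(c)] Assume {\rm(H4)}, and let $\sigma_1,\sigma_2\in(0,1]$. Let $\alpha$-a.e.\ $\xi$ be an ordinary $\sigma_1$-H\"older control and let $\zeta$ be an ordinary $\sigma_2$-H\"older control, all with a common H\"older constant. Then $R_p(\delta)\leq C\omega_{\sigma_1+\sigma_2}(\delta)$. For $p=1$, this gives $\Omega(\delta)\leq C\omega_{\sigma_1+\sigma_2}(\delta)$.
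\end{itemize}
For every $p\geq1$, $\sigma\in(0,1]$ and $\sigma_1,\sigma_2\in(0,1)$, each of these bounds is attained, up to a constant factor and for all $\delta\in(0,1]$, by some data set of the corresponding class with suitable $T,U,V$.
\end{theorem}

\section{Existence and uniqueness of the motion}\label{sect:existence}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
We use the usual contraction argument for McKean--Vlasov equations. For any solution, (H1) and Minkowski's inequality show that $N(t)\triangleq1+\|X(t)\|_p+|y(t)|$ satisfies $N(t)\leq N_0+3A\int_0^tN(\tau)d\tau$. Hence
\begin{equation}\label{eq:apriori}
1+\|X(t)\|_p+|y(t)|\leq N_0e^{3At},\qquad t\in[0,T].
\end{equation}
Take $c\geq N_0e^{3AT}$ and consider the Banach space of pairs $(X,y)$ with the norm
\[\sup_te^{-6B_ct}\Big(\big\|\max_{\tau\leq t}|X(\tau)|\big\|_p+|y(t)|\Big).\]
The pairs satisfying~\eqref{eq:apriori} form a nonempty closed set. By the same computation, the right-hand side of~\eqref{eq:system} maps this set into itself. By (H2) and the inequality $W_p(m(t),m'(t))\leq\|X(t)-X'(t)\|_p$, this map is Lipschitz with constant $3B_c/(6B_c)=1/2$. So there is exactly one solution.

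In particular, the system can be solved on $\rd\times\mathcal{W}$ endowed with $\Law(x_0,\gamma)$. Composing this solution with $(x_0,\gamma)$ gives the solution on the original probability space. This proves the remaining assertions.
\end{proof}

Below, $C$ denotes constants that may change from line to line. By~\eqref{eq:apriori}, (H1) and Gronwall's inequality,
\begin{equation}\label{eq:pathwise}
1+|X(t)|\leq C\kappa,\qquad|F|\leq C\kappa,\qquad|\psi|\leq C,
\end{equation}
where $C$ depends only on $A$, $T$ and an upper bound for $N_0$. Consequently, $X$ is $C\kappa$-Lipschitz and $m$, $y$ are $C$-Lipschitz in time. Under (H3), it follows that
\begin{equation}\label{eq:Flip}
F\text{ is $C\kappa$-Lipschitz in }(t,u,v),\qquad\psi\text{ is $C$-Lipschitz in }(t,v).
\end{equation}

For a fixed data set and $\gamma\in\mathcal{W}$, we denote by $X[\gamma]$ the solution of the first integral equation in~\eqref{eq:system} with $(m,y)$ frozen at $\mathscr{X}[D]$. It also satisfies $1+|X[\gamma](t)|\leq C\kappa$, and $X[\xi\odot\zeta]=X$.

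\section{Stability analysis}\label{sect:stability}

\subsection{Key estimate}

Consider two extended systems on one probability space, the second marked by primes. Put
\begin{align*}
a(t)&\triangleq|\langle F,\gamma'-\gamma\rangle_t|+|\langle\psi,\zeta'-\zeta\rangle_t|,\\
\varepsilon&\triangleq|x_0-x_0'|+|y_0-y_0'|+\int|f'-f|(t,X'(t),m'(t),y'(t),u,v)\,d\gamma'\\
&\qquad+\int|g'-g|(t,y'(t),m'(t),v)\,d\zeta'.
\end{align*}
The next lemma is a version of the key estimate of~\cite{Av}.

\begin{lemma}\label{lm:key}
If both motions stay in $\mathbb{K}_c$, then
\[w(t)\leq C\Big(\|\varepsilon\|_p+\|a(t)\|_p+\int_0^T\|a(\tau)\|_p\,d\tau\Big),\]
where $C$ depends only on $T$ and the constant $B_c$ of $(f,g)$.
\end{lemma}
\begin{proof}
Let $z(t)\triangleq|X(t)-X'(t)|+|y(t)-y'(t)|$. In the primed equations, replace first $(f',g')$ by $(f,g)$ and then $(X',m',y')$ by $(X,m,y)$. Since $W_p(m(t),m'(t))\leq\|z(t)\|_p$, we obtain
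\[z(t)\leq\varepsilon+a(t)+2B_c\int_0^t\big(z(\tau)+\|z(\tau)\|_p\big)d\tau.\]
Take $L^p$ norms, apply Gronwall's inequality and use $w(t)\leq2\|z(t)\|_p$.
\end{proof}

\begin{proposition}\label{prop:cont}
Let a sequence of extended systems satisfy the first two conditions of Definition~\ref{def:conv}, and let $\Law(x_0^k,\gamma^k)\to\Law(x_0,\gamma)$ narrowly. Then their motions converge to the motion of the limiting extended system.
\end{proposition}
\begin{proof}
By Skorokhod's theorem, we may assume that $(x_0^k,\gamma^k)\to(x_0,\gamma)$ a.s. The variables $|x_0^k|^p$ are uniformly integrable. By~\eqref{eq:apriori}, the motions stay in $\mathbb{K}_c$ for large $k$. Let $a^k$, $\varepsilon^k$ be the quantities above, with the $k$-th system as the primed one.

By~\eqref{eq:pathwise}, the measures $m^k(t)$ have uniformly integrable $p$-th moments. So the pairs $(m^k(t),y^k(t))$ lie in one compact subset of $\mathbb{K}_c$. For almost every outcome, the paths $X^k$ stay in one ball. Dominated convergence in $t$ therefore gives $\varepsilon^k\to0$ a.s. By~\eqref{eq:young}, also $\max_ta^k(t)\to0$ a.s. Both quantities are at most $C(1+|x_0|+|x_0^k|)$, so they tend to zero in $L^p$ by Vitali's theorem. Lemma~\ref{lm:key} completes the proof.
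\end{proof}

\subsection{Action of couplings of controls}

We first show that any joint control whose marginals are close to $\xi$ and $\zeta$ is close to one produced by a coupling with small lag.

\begin{lemma}\label{lm:glue}
Let $\xi\in\mathcal{U}$, $\zeta\in\mathcal{V}$, $\gamma'\in\mathcal{W}$ and $r\triangleq\dd(\xi,(\gamma')^U)+\dd(\zeta,(\gamma')^V)$. There is $\eta\in\Pi(\xi,\zeta)$, depending on $(\xi,\zeta,\gamma')$ in a Borel way, such that
\[\ell(\eta)\leq r,\qquad\dd(\gamma[\eta],\gamma')\leq r.\]
\end{lemma}
\begin{proof}
Apply the gluing lemma \cite[Lemma 5.3.2]{AGS} twice. This gives a measure on the tuples $(s,u,t',u',v',t,v)$ with the following marginals: $\gamma'$ on $(t',u',v')$, an optimal plan between $\xi$ and $(\gamma')^U$ on $(s,u,t',u')$, and an optimal plan between $(\gamma')^V$ and $\zeta$ on $(t',v',t,v)$. Let $\eta$ be its $(s,u,t,v)$-marginal. Both $|s-t|$ and the distance between $(t,u,v)$ and $(t',u',v')$ are at most
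\[|s-t'|+d_U(u,u')+|t-t'|+d_V(v,v'),\]
and this function has integral $r$.

The admissible tuples $(\xi,\zeta,\gamma',\eta)$ form a closed subset of a compact metric space. Hence the Kuratowski--Ryll-Nardzewski theorem \cite[Theorem 18.13]{AB} gives a Borel selection.
\end{proof}

Conversely, any correlation can be created by a small perturbation of the controls. One control of the major agent serves for all minor agents at once.

\begin{lemma}\label{lm:realize}
Let $(x_0,\gamma)$ in~\eqref{eq:system} satisfy $\gamma^V=\zeta$ a.s., and let $\zeta^k\to\zeta$ in $\mathcal{V}$.
\begin{itemize}
\item[\rm(a)] There are random $\gamma^k\in\mathcal{W}$ with $(\gamma^k)^V=\zeta^k$ and $\dd(\gamma^k,\gamma)\leq\dd(\zeta^k,\zeta)$.
\item[\rm(b)] If the $\zeta^k$ are ordinary, there are random $\xi^k\in\mathcal{U}$ with $\dd(\xi^k,\gamma^U)\leq\dd(\zeta^k,\zeta)$ such that the motions of $D^k\triangleq(f,g,y_0,\Law(x_0,\xi^k),\zeta^k)$ converge to the motion of~\eqref{eq:system}.
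\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{lm:glue} to the triple $(\gamma^U,\zeta^k,\gamma)$ and set $\gamma^k\triangleq\gamma[\eta]$. For (b), put $\xi^k\triangleq(\gamma^k)^U$. As $\zeta^k$ is ordinary, $\gamma^k=\xi^k\odot\zeta^k$, and Proposition~\ref{prop:cont} applies.
\end{proof}

The functional $R_q$ involves only integrals over the whole of $[0,T]$. To handle intermediate times, we cut a coupling at a time $\tau$. The error is governed by the mass that crosses this time,
\[n_\eta(\tau)\triangleq\eta\{s\leq\tau<t\}.\]

\begin{lemma}\label{lm:cut}
Let $\eta\in\Pi(\xi,\zeta)$. The function $n_\eta$ is $1$-Lipschitz, vanishes at $0$ and $T$, and has integral $\ell(\eta)/2$. For each $\tau\in[0,T]$ there is $\eta^\tau\in\Pi(\xi,\zeta)$, a Borel function of $\eta$, such that
\begin{itemize}
\item $\ell(\eta^\tau)\leq\ell(\eta)$;
\item $\gamma[\eta^\tau]=\xi\odot\zeta$ on $\{t>\tau\}$;
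\item the total variation of $\gamma[\eta^\tau]-\gamma[\eta]$ on $\{t\leq\tau\}$ is at most $2n_\eta(\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
Both time marginals of $\eta$ are the Lebesgue measure. Therefore
\[n_\eta(\tau)=\tau-\eta\{s\leq\tau,\,t\leq\tau\}=\eta\{t\leq\tau<s\}.\]
The subtracted term is nondecreasing and $2$-Lipschitz in $\tau$. This and Fubini's theorem give the properties of $n_\eta$.

Let $\mu_1$ be the $(s,u)$-marginal of the restriction of $\eta$ to $\{s\leq\tau<t\}$, and let $\mu_2$ be the $(t,v)$-marginal of its restriction to $\{t\leq\tau<s\}$. Each has mass $n_\eta(\tau)$. Set
\[\eta^\tau\triangleq\eta|_{\{s\leq\tau,\,t\leq\tau\}}+\frac{\mu_1\otimes\mu_2}{n_\eta(\tau)}+\eta^0|_{\{t>\tau\}},\]
omitting the middle term if $n_\eta(\tau)=0$. This measure has marginals $\xi$, $\zeta$ and has the last two properties. The lag of the middle term is at most
\[\int(\tau-s)\,d\mu_1+\int(\tau-t)\,d\mu_2\leq\int_{\{s\leq\tau<t\}\cup\{t\leq\tau<s\}}|s-t|\,d\eta,\]
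which gives the first property.
\end{proof}

\subsection{Proof of the stability criterion}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
(a) The laws of $(x_0^k,\xi^k\odot\zeta^k)$ are tight, because $\mathcal{W}$ is compact and $m_0^k\to m_0$. Let $\Law(x_0,\gamma)$ be the limit of a subsequence. The marginal maps are continuous, so $\Law(x_0,\gamma^U)=\alpha$ and $\gamma^V=\zeta$ a.s. By Proposition~\ref{prop:cont}, the motions converge along this subsequence to a correlated motion. The converse follows from Lemma~\ref{lm:realize}(b) and the density of the ordinary controls.

(b) By (a), each of (i), (ii) means that $\mathscr{X}[D]$ is the only correlated motion of $D$. We show that this is equivalent to (iii).

Let $H(t,u,v)$ be the integral of the left-hand side of~\eqref{eq:nonres} with respect to $\xi_t(du')\zeta_t(dv')$. Then $H$ is continuous in $(u,v)$, and $|H|\leq M\triangleq C\kappa$. The difference $F-H$ is the sum of a function of $(t,u)$ and a function of $(t,v)$. Moreover,
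\begin{equation}\label{eq:centered}
\int_UH(t,u,v)\,\xi_t(du)=0,\qquad\int_VH(t,u,v)\,\zeta_t(dv)=0.
\end{equation}
Condition (iii) is equivalent to the vanishing of $H(t,\cdot,\cdot)$ on $\supp\xi_t\times\supp\zeta_t$ for a.e.\ $t$, a.s.

Assume (iii), and let $\gamma$ have marginals $\xi$, $\zeta$. For a.e.\ $t$, the measure $\gamma_t$ has marginals $\xi_t$, $\zeta_t$ and is concentrated on the product of their supports. Hence
\[\langle F,\gamma\rangle_t=\langle F-H,\gamma\rangle_t=\langle F-H,\xi\odot\zeta\rangle_t=\langle F,\xi\odot\zeta\rangle_t.\]
Thus $(X,y)$ solves~\eqref{eq:system} with the control $\gamma$. By uniqueness, the corresponding correlated motion is $\mathscr{X}[D]$.

Conversely, assume that $\mathscr{X}[D]$ is the only correlated motion. Fix a coordinate $i$, and let $\gamma$ have density $1+H_i/M$ with respect to $\xi\odot\zeta$. By~\eqref{eq:centered}, $\gamma\in\mathcal{W}$ has marginals $\xi$, $\zeta$, and
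\begin{equation}\label{eq:square}
\langle F_i,\gamma-\xi\odot\zeta\rangle_T=M^{-1}\langle H_i^2,\xi\odot\zeta\rangle_T.
\end{equation}
Changes of individual trajectories might cancel in the distribution $m(t)$. To exclude this, take any event $S$ and use the control $\gamma$ on $S$ and $\xi\odot\zeta$ outside $S$. By assumption, the resulting motion is still $(m,y)$. So the resulting process equals $X[\gamma]$ on $S$ and $X$ outside $S$, and it has law $m(t)$ at time $t$. Comparing means, we find
\[\E\big[\mathbf{1}_S\,(X[\gamma](t)-X(t))\big]=0.\]
Since $S$ and $t$ are arbitrary, $X[\gamma]=X$ a.s. Subtracting the equations for these two paths shows that~\eqref{eq:square} vanishes a.s. Hence $H_i=0$ a.e.\ with respect to $\xi\odot\zeta$. This holds for every $i$, and the continuity of $H$ in $(u,v)$ yields (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
If $f$ is separated, then (iii) holds. Otherwise, the mixed difference of $f$ formed as in~\eqref{eq:nonres} is nonzero for some $u,u',v,v'$ at some point $(t_*,x_*,m_*,y_*)$. By continuity, we may assume that $t_*>0$ and $m_*(\{x_*\})>0$. Take the constant controls $\xi_t=(\dirac_u+\dirac_{u'})/2$ and $\zeta_t=(\dirac_v+\dirac_{v'})/2$. Theorem~\ref{th:existence}, applied backward in time on $[0,t_*]$, gives initial data for which $m(t_*)=m_*$ and $y(t_*)=y_*$. The event $\{X(t_*)=x_*\}$ has positive probability, and on it~\eqref{eq:nonres} fails for all $t$ near $t_*$. This data set is not stable.
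\end{proof}

\subsection{Proof of the bounds on the modulus of stability}

Replacing $\eta$ by $\lambda^{-1}\eta+(1-\lambda^{-1})\eta^0$ divides both $\ell(\eta)$ and $\Delta(\eta)$ by $\lambda$. Therefore
\begin{equation}\label{eq:scaling}
R_q(\lambda\delta)\leq\lambda R_q(\delta),\qquad\lambda\geq1.
\end{equation}
We also need an elementary estimate. If $\varphi$ is $M$-Lipschitz and bounded by $M$ on $[0,T]\times Z$, then, for $\gamma,\gamma'\in\Lambda(Z)$,
\begin{equation}\label{eq:linear}
|\langle\varphi,\gamma-\gamma'\rangle_T|+\int_0^T|\langle\varphi,\gamma-\gamma'\rangle_\tau|\,d\tau\leq(T+2)M\,\dd(\gamma,\gamma').
\end{equation}
To see this, integrate the inequality
\[|\mathbf{1}_{t\leq\tau}\varphi(t,z)-\mathbf{1}_{t'\leq\tau}\varphi(t',z')|\leq M\big(|t-t'|+d_Z(z,z')\big)+M|\mathbf{1}_{t\leq\tau}-\mathbf{1}_{t'\leq\tau}|\]
against an optimal plan. The last term vanishes for $\tau=T$, and its integral in $\tau$ is $M|t-t'|$.

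\begin{proof}[Proof of Theorem~\ref{th:modulus}. Upper bounds]
Let $\dist(D,D')\leq\delta\leq1$. Then $N_0'\leq N_0+1$, so both motions stay in $\mathbb{K}_c$. Realize $\alpha$, $\alpha'$ so that
\[\big\||x_0-x_0'|+\kappa\,\dd(\xi,\xi')\big\|_p\leq2\delta,\]
and put $\gamma'\triangleq\xi'\odot\zeta'$, $r\triangleq\dd(\xi,\xi')+\dd(\zeta,\zeta')$. We have $\|\kappa r\|_p\leq C\delta$. By~\eqref{eq:pathwise} for the primed system, the quantity $\varepsilon$ of Lemma~\ref{lm:key} satisfies $\|\varepsilon\|_p\leq C\delta$.

Let $\eta\in\Pi(\xi,\zeta)$ be given by Lemma~\ref{lm:glue}. By Lemma~\ref{lm:cut},
\[\langle F,\gamma'-\xi\odot\zeta\rangle_\tau=\langle F,\gamma'-\gamma[\eta]\rangle_\tau+\langle F,\gamma[\eta]-\gamma[\eta^\tau]\rangle_\tau+\Delta(\eta^\tau).\]
It follows that $a(\tau)\leq b(\tau)+|\Delta(\eta^\tau)|$, where
\[b(\tau)\triangleq|\langle F,\gamma'-\gamma[\eta]\rangle_\tau|+|\langle\psi,\zeta'-\zeta\rangle_\tau|+C\kappa\,n_\eta(\tau).\]
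Since $\ell(\eta^\tau)\leq r$, the definition of $R_p$ and~\eqref{eq:scaling} give
\begin{equation}\label{eq:a_b}
\|a(\tau)\|_p\leq\|b(\tau)\|_p+CR_p(\delta).
\end{equation}

Put $\bar b\triangleq\int_0^Tb(\tau)d\tau$. By~\eqref{eq:pathwise}, \eqref{eq:Flip}, \eqref{eq:linear} and Lemmas~\ref{lm:glue},~\ref{lm:cut}, we have $b(T)+\bar b\leq C\kappa r$. Hence
\begin{equation}\label{eq:b1}
\|b(T)\|_p+\|\bar b\|_p\leq C\delta.
\end{equation}
The function $b$ is nonnegative, $C\kappa$-Lipschitz and zero at $\tau=0$. The region under its graph therefore contains a triangle of height $\max b$ and base $\max b/(C\kappa)$. Thus $(\max b)^2\leq C\kappa\bar b$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:b2}
\|\max b\|_p\leq C\|\kappa\|_p^{1/2}\|\bar b\|_p^{1/2}\leq C\delta^{1/2}.
\end{equation}
By H\"older's inequality,
\[\E\int_0^Tb(\tau)^p\,d\tau\leq\E\big[(\max b)^{p-1}\bar b\big]\leq\|\max b\|_p^{p-1}\|\bar b\|_p\leq C\delta^{\frac{p+1}{2}}.\]
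Consequently,
\begin{equation}\label{eq:b3}
\int_0^T\|b(\tau)\|_p\,d\tau\leq C\delta^{\frac{p+1}{2p}}.
\end{equation}
Now insert~\eqref{eq:a_b} into Lemma~\ref{lm:key}. Estimates~\eqref{eq:b1} and~\eqref{eq:b3} give the upper bound in~\eqref{eq:main}, while~\eqref{eq:b2} gives the one in~\eqref{eq:main_inf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:modulus}. Lower bounds]
As $\Omega\leq(1+T)\Omega_\infty$, it suffices to treat $\Omega$. First shift $y_0$ by a vector of length $\delta$ and keep the other data. The equation for $y$ gives $\delta\leq w(T)+B_c\int_0^Tw(t)dt$. Thus
\begin{equation}\label{eq:trivial}
\delta\leq C\Omega(\delta).
\end{equation}

Let $\eta\in\Pi(\xi,\zeta)$ be a random coupling with $\|\kappa\ell(\eta)\|_p\leq\delta/2$. Write $\tilde X\triangleq X[\gamma[\eta]]$ and $\tilde X^\tau\triangleq X[\gamma[\eta^\tau]]$. Fix $\tau$ and an event $S$. Let $\hat\gamma$ equal $\gamma[\eta^\tau]$ on $S$ and $\xi\odot\zeta$ outside $S$, and let $(\hat X,\hat m,\hat y)$ solve~\eqref{eq:system} with this control. We have $\hat\gamma^V=\zeta$ and $\dd(\hat\gamma^U,\xi)\leq\ell(\eta)$. The data sets provided for $\hat\gamma$ by Lemma~\ref{lm:realize}(b) thus satisfy $\dist(D,D^k)\leq\delta/2+o(1)$. Passing to the limit, we get
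\begin{equation}\label{eq:hat}
\rho\big((m,y),(\hat m,\hat y)\big)\leq\Omega(\delta).
\end{equation}

By (H2), Gronwall's inequality and the integral term in~\eqref{eq:hat},
\[|\hat X(T)-X[\hat\gamma](T)|\leq C\Omega(\delta)\quad\text{a.s.}\]
By the terminal term, $|\E\hat X(T)-\E X(T)|\leq W_p(\hat m(T),m(T))\leq\Omega(\delta)$. Since $X[\hat\gamma]-X=\mathbf{1}_S(\tilde X^\tau-X)$, it follows that
\[\big|\E\big[\mathbf{1}_S(\tilde X^\tau(T)-X(T))\big]\big|\leq C\Omega(\delta).\]
Take for $S$ the $2d$ events on which a given coordinate of $\tilde X^\tau(T)-X(T)$ has a given sign. Summing, we obtain
\begin{equation}\label{eq:terminal}
\E|\tilde X^\tau(T)-X(T)|\leq C\Omega(\delta).
\end{equation}

On $[\tau,T]$, the paths $\tilde X^\tau$ and $X$ solve the same differential equation, whose right-hand side is $B_c$-Lipschitz. Gronwall's inequality backward in time gives
\[|\tilde X^\tau(\tau)-X(\tau)|\leq e^{B_cT}|\tilde X^\tau(T)-X(T)|.\]
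On $[0,\tau]$, the controls of $\tilde X^\tau$ and $\tilde X$ differ by at most $2n_\eta(\tau)$ in total variation, and $|f|\leq C\kappa$ along both paths. Hence $|\tilde X^\tau(\tau)-\tilde X(\tau)|\leq C\kappa n_\eta(\tau)$. Together with~\eqref{eq:terminal}, these bounds show that, for every $\tau$,
\[\E|\tilde X(\tau)-X(\tau)|\leq C\Omega(\delta)+C\,\E[\kappa n_\eta(\tau)].\]
Finally, subtracting the equations for $\tilde X$ and $X$ yields
\[|\Delta(\eta)|\leq|\tilde X(T)-X(T)|+B_c\int_0^T|\tilde X(\tau)-X(\tau)|\,d\tau.\]
Recall that $n_\eta(T)=0$ and $\int_0^Tn_\eta(\tau)d\tau=\ell(\eta)/2$. So $\E|\Delta(\eta)|\leq C(\Omega(\delta)+\delta)$. Taking the supremum over $\eta$ gives the same bound for $R_1(\delta/2)$. It remains to apply~\eqref{eq:scaling} and~\eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:modulus}. Dual formula]
Let $p=1$. Fix $(x_0,\xi)$, a unit vector $\nu$ and $L\geq0$. By Kantorovich duality \cite[Theorem 6.1.1]{AGS}, the maximum over $\eta\in\Pi(\xi,\zeta)$ of $\int(\nu\cdot F(t,u,v)-L\kappa|s-t|)\,d\eta$ equals the infimum of $\int\phi_I\,d\xi+\int\phi_{II}\,d\zeta$ over continuous functions such that
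\[\phi_I(s,u)+\phi_{II}(t,v)\geq\nu\cdot F(t,u,v)-L\kappa|s-t|.\]
For a given $\phi_{II}$, the least admissible $\phi_I$ is continuous and $L\kappa$-Lipschitz in $s$. For functions with this Lipschitz property, the constraint is equivalent to its case $s=t$. Therefore
\[\mathcal{E}(\nu\cdot F,L\kappa)=\max_{\eta\in\Pi(\xi,\zeta)}\big(\nu\cdot\Delta(\eta)-L\kappa\,\ell(\eta)\big).\]
Maximize over $\nu$ and take expectations. A maximizer of $|\Delta(\eta)|-L\kappa\ell(\eta)$ can be chosen measurably in $(x_0,\xi)$ by the measurable maximum theorem \cite[Theorem 18.19]{AB}. Hence
\[\E\max_{|\nu|=1}\mathcal{E}(\nu\cdot F,L\kappa)=\sup_{\text{random }\eta}\E\big[|\Delta(\eta)|-L\kappa\,\ell(\eta)\big]=\sup_{\delta'\geq0}\big(R_1(\delta')-L\delta'\big).\]
So the expression in braces in~\eqref{eq:dual} is at least $R_1(\delta)$. The function $R_1$ is finite and nondecreasing. It is also concave, since for $p=1$ both its objective and its constraint are linear in the law of $(x_0,\xi,\eta)$. Taking for $L$ a supergradient of $R_1$ at $\delta$ gives equality.
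\end{proof}

\subsection{Proof of the rates}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
The examples showing sharpness are in Appendix~B. By Theorem~\ref{th:modulus}, it is enough to estimate $R_p(\delta)$. Let $\eta$ be a random coupling with $\|\kappa\ell(\eta)\|_p\leq\delta$.

(a) Fix $v_*\in V$ and put $F_I(t,u)\triangleq F(t,u,v_*)$. The function $F-F_I$ depends only on $(t,v)$. Hence $\Delta(\eta)=\int(F_I(t,u)-F_I(s,u))\,d\eta$. By~\eqref{eq:Flip}, $|\Delta(\eta)|\leq C\kappa\ell(\eta)$, and so $R_p(\delta)\leq C\delta$.

(b) In this case $\Delta(\eta)=\int(F(t,u,v(t))-F(s,u,v(s)))\,d\eta$, so that
\[|\Delta(\eta)|\leq C\kappa\Big(\ell(\eta)+\int d_V(v(s),v(t))\,d\eta\Big).\]
For $h\in(0,T]$, put
\[O_h(t)\triangleq\frac1h\int_{[t-2h,t+2h]\cap[0,T]}d_V(v(t),v(\tau))\,d\tau.\]
The assumption on $v(\cdot)$ gives $\int_0^TO_h(t)dt\leq Ch^\sigma$. If $|s-t|\leq h$, then averaging the triangle inequality through $v(\tau)$ over $\tau\in[t-h,t+h]\cap[0,T]$ shows that $d_V(v(s),v(t))\leq O_h(s)+O_h(t)$. The set $\{|s-t|>h\}$ has $\eta$-measure at most $\ell(\eta)/h$. Therefore
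\[|\Delta(\eta)|\leq C\kappa\big(h^\sigma+\ell(\eta)/h\big).\]
The choice $h=T\delta^{1/(1+\sigma)}$ yields $R_p(\delta)\leq C\delta^{\sigma/(1+\sigma)}$. As $\sigma/(1+\sigma)\leq1/2$, this bound absorbs the other terms in~\eqref{eq:main} and~\eqref{eq:main_inf}.

(c) Let $u(\cdot)$, $v(\cdot)$ be the H\"older functions representing $\xi$, $\zeta$, and put
\[G(t,s)\triangleq F(t,u(s),v(t))-F(t,u(t),v(t)).\]
Then $\Delta(\eta)=\int G(t,s)\,d\eta$. For any $t,\tau,s$, the quantity $G(t,s)-G(t,\tau)-G(\tau,s)$ equals
\[\big[F(t,u(s),v(t))-F(t,u(\tau),v(t))\big]-\big[F(\tau,u(s),v(\tau))-F(\tau,u(\tau),v(\tau))\big].\]
By (H4) and the Lipschitz continuity of $X,m,y$, its norm is at most
\[C\kappa\,d_U(u(s),u(\tau))\big(|\tau-t|+d_V(v(\tau),v(t))\big)\leq C\kappa|s-\tau|^{\sigma_1}|\tau-t|^{\sigma_2}.\]
Let $I$ be the function given by Proposition~\ref{prop:sewing}. The two time marginals of $\eta$ coincide, so $\int(I(s)-I(t))\,d\eta=0$. Thus
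\[|\Delta(\eta)|\leq\int|I(s)-I(t)-G(t,s)|\,d\eta\leq C\kappa\,\omega_{\sigma_1+\sigma_2}(\delta)\big(T+\ell(\eta)/\delta\big).\]
Taking the $L^p$ norm completes the proof.
\end{proof}

\section{Stackelberg game with coupled controls}\label{sect:game}

Fix $f,g,m_0,y_0$ and continuous functions $J_L,J_F:\prd\times\rdp\to\mathbb{R}$. In the game studied in~\cite{Av}, the leader announces $\zeta$ and the follower responds with $\alpha$. They maximize $J_L(m(T),y(T))$ and $J_F(m(T),y(T))$, respectively. A \emph{Stackelberg solution} is a pair that maximizes the leader's payoff among all pairs in which the follower's response is optimal. Its existence is proved in~\cite{Av} for separated dynamics.

Without separation, a solution may fail to exist. Take $U=V=\{-1,1\}$, zero initial states, and
\[\dot x=uv,\quad\dot y_1=v,\quad\dot y_2=|y_1|,\qquad J_L=J_F=\int x\,m(dx)-y_2.\]
A solution would maximize the common payoff over all pairs. The supremum is $T$, and it is approached by rapidly alternating controls $u=v$. To attain it one needs $y_1\equiv0$. But then $\zeta_t$ has zero mean for a.e.\ $t$, and $X\equiv0$.

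Theorem~\ref{th:criterion}(a) indicates which responses must be added. In the spirit of~\cite{KS,Warga}, let the follower choose from
\[\mathcal{B}[\zeta]\triangleq\{\Law(x_0,\gamma):\ \Law(x_0)=m_0,\ \gamma^V=\zeta\text{ a.s.}\},\]
and let the motion be given by~\eqref{eq:system}. This does not change the set of motions available to the follower if $\zeta$ is ordinary or $f$ is separated.

\begin{theorem}
Under {\rm(H1), (H2)}, the game with continuous payoffs $J_L$, $J_F$ and response sets $\mathcal{B}[\zeta]$ has a Stackelberg solution.
\end{theorem}
\begin{proof}
The correspondence $\mathcal{B}$ has nonempty values. Its graph is compact for the narrow topology, by tightness and the continuity of the marginal maps. It is lower semicontinuous by Lemma~\ref{lm:realize}(a); compare~\cite{Bergin}. Both payoffs are continuous on the graph by Proposition~\ref{prop:cont}. By Berge's maximum theorem \cite[Theorem 17.31]{AB}, the pairs in which the response is optimal form a nonempty closed subset of the graph. The leader's payoff attains its maximum on this compact set.
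\end{proof}

\section*{Appendix A. A sewing estimate}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The following is a version at a fixed scale of the sewing lemma, see~\cite{Gub} for $\theta>1$ and~\cite{BZ} for $\theta\leq1$. We prove it by Young's argument~\cite{Young}.

\begin{proposition}\label{prop:sewing}
Let $\sigma_1,\sigma_2\in(0,1]$ and $\theta\triangleq\sigma_1+\sigma_2$. Let $G:[0,T]^2\to\rd$ be continuous, vanish on the diagonal and satisfy
\[|G(t,s)-G(t,\tau)-G(\tau,s)|\leq M|s-\tau|^{\sigma_1}|\tau-t|^{\sigma_2}\]
for all $t,\tau,s$. Then, for each $\delta\in(0,1]$, there is a bounded Borel function $I:[0,T]\to\rd$ such that
\[|I(s)-I(t)-G(t,s)|\leq CM\omega_\theta(\delta)\big(1+|s-t|/\delta\big),\qquad s,t\in[0,T],\]
where $C$ depends only on $T$ and $\theta$.
\end{proposition}
\begin{proof}
With $n\triangleq\lfloor t/\delta\rfloor$, put
\[I(t)\triangleq\sum_{j=0}^{n-1}G(j\delta,(j+1)\delta)+G(n\delta,t).\]
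Let $t<s$ and $h\triangleq s-t$. Partition $[t,s]$ by the multiples of $\delta$ in its interior; there are at most $1+h/\delta$ of them. Let $\Sigma$ be the sum of the values of $G$ at consecutive points of this partition. With $t'\triangleq\min\{s,(n+1)\delta\}$, we have
\[|I(s)-I(t)-\Sigma|=|G(n\delta,t')-G(n\delta,t)-G(t,t')|\leq M\delta^\theta\leq M\omega_\theta(\delta).\]
In a partition with $j$ interior points, some interior point has neighbors at most $2h/j$ apart. Removing it changes the sum by at most $M(2h/j)^\theta$. Removing all points in turn, we get
\[|\Sigma-G(t,s)|\leq M(2h)^\theta\sum_{1\leq j\leq1+h/\delta}j^{-\theta}\leq CM\omega_\theta(\delta)(1+h/\delta).\]
Indeed, the sum is at most $C(1+h/\delta)^{1-\theta}$, $C\log(e/\delta)$ or $C$ for $\theta<1$, $\theta=1$ or $\theta>1$, respectively. For the opposite order of the arguments, use $|G(t,s)+G(s,t)|\leq Mh^\theta$, which does not exceed the term $j=1$ above.
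\end{proof}

\section*{Appendix B. Sharpness of the estimates}

Throughout, $d=d'=1$, $g=0$ and $y_0=0$. In the first three examples $m_0=\dirac_0$, so $\kappa=1$, and all minor agents use the same control $\xi$. In each of them we prove a lower bound along a sequence $\delta_N\to0$ with $\delta_N/\delta_{N+1}$ bounded. By monotonicity, it extends to all $\delta\in(0,1]$. By Theorem~\ref{th:modulus}, a lower bound on $R_1$ gives one on $\Omega$ and $\Omega_\infty$.

\medskip\noindent\textbf{Separated dynamics.}
Let $T=1$, $U=\{-1,1\}$, $f=u$ and $\xi_t=(\dirac_{-1}+\dirac_1)/2$. Then $m(t)=\dirac_0$. Divide $[0,1]$ into $N$ intervals of length $2h=1/N$. Let $\xi^j$ equal $1$ on the first half of the $j$-th interval, $-1$ on its second half, and $\xi$ elsewhere. Then $\dd(\xi,\xi^j)\leq h^2$, and the trajectory of $\xi^j$ is a tent of height $h$ over that interval. If all agents use $\xi^1$, then $\rho_\infty=h$. If $j$ is uniformly distributed over the agents, then $\rho=N^{-1/p}h/2$. Hence
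\[\Omega_\infty(h^2)\geq h,\qquad\Omega(h^2)\geq\tfrac12h^{1+1/p}.\]

\medskip\noindent\textbf{Regular control of the major agent.}
Let $U=V=\{-1,1\}$, $f=uv$ and $u(\cdot)=v(\cdot)$. Suppose that $v=1$ and $v=-1$ on two adjacent intervals of length $l$. A coupling that exchanges these intervals contributes $2l^2$ to the lag and $-4l$ to $\Delta$.

For $\sigma=1$, take $v$ with a single jump. This gives $R_1(2l^2)\geq4l$ for all small $l$.

For $\sigma<1$, put $l_j\triangleq j^{-1/(1-\sigma)}$ and $T\triangleq2\sum_jl_j$. Fill $[0,T)$ with consecutive pairs of intervals of length $l_j$, and let $v$ take the values $1$ and $-1$ on each pair. Then
\[\int_0^{T-h}|v(t+h)-v(t)|\,dt\leq4\sum_j\min\{h,l_j\}\leq Ch^\sigma.\]
Exchange the intervals in all pairs with $j\geq N$. The lag $2\sum_{j\geq N}l_j^2$ is comparable to $N^{-(1+\sigma)/(1-\sigma)}$, while $|\Delta|=4\sum_{j\geq N}l_j$ is comparable to $N^{-\sigma/(1-\sigma)}$. Thus $R_1(\delta)\geq C^{-1}\delta^{\sigma/(1+\sigma)}$.

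\medskip\noindent\textbf{H\"older controls.}
Let $T=2\pi$, $f=uv$, and let $U=V$ be a sufficiently large compact interval. For $\sigma_1,\sigma_2\in(0,1)$, the Weierstrass functions
\[u(t)\triangleq\sum_{n\geq0}2^{-n\sigma_1}\sin(2^nt),\qquad v(t)\triangleq\sum_{n\geq0}2^{-n\sigma_2}\cos(2^nt)\]
are H\"older with exponents $\sigma_1$, $\sigma_2$. Put $\theta\triangleq\sigma_1+\sigma_2$ and $h\triangleq\pi2^{-N}$, $N\geq1$. The coupling $s=t+h\pmod{2\pi}$ has lag at most $4\pi h$. By orthogonality,
\[\Delta=\int_0^{2\pi}(u(t+h)-u(t))v(t)\,dt=\pi\sum_{n=0}^{N-1}2^{-n\theta}\sin(2^nh)\geq2h\sum_{n=0}^{N-1}2^{n(1-\theta)}.\]
The right-hand side is at least $C^{-1}\omega_\theta(h)$. Hence $R_p(\delta)\geq R_1(\delta)\geq C^{-1}\omega_\theta(\delta)$.

\medskip\noindent\textbf{The gap between $R_1$ and $R_p$ for $p>1$.}
Let $T=1$, $U=V=[-1,1]$, $f=uv$ and $\zeta_t=(\dirac_{-1}+\dirac_1)/2$. Independently of $x_0$, let $\xi=\zeta$ with a small probability $\epsilon$, and let $\xi_t\equiv\dirac_0$ otherwise. Then $m(t)=m_0$. For the agents of the first type $|\Delta|\leq1$, with equality for the coupling $s=t$, $u=v$. For the others $\Delta=0$. So, for every $m_0$ and $\delta$,
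\[R_1(\delta)=\epsilon,\qquad R_p(\delta)=\epsilon^{1/p}.\]
By Theorem~\ref{th:criterion}(a) and Lemma~\ref{lm:realize}, the limit $\Omega(0+)$ is the supremum of the $\rho$-distances from $\mathscr{X}[D]$ to the correlated motions.

If $m_0=\dirac_0$, the correlation $u=v$ gives $\Omega(0+)\geq\epsilon^{1/p}$. Now let $m_0$ have density $e^{-|x|}/2$. A correlated motion displaces only the agents of the first type, each by at most $1$. It therefore multiplies the mass of every half-line by a factor between $1-\epsilon$ and $1+(e-1)\epsilon$. For this density, the quantile function then changes by $O(\epsilon)$ uniformly, and so $\Omega(0+)\leq C\epsilon$. Thus two data sets with the same resonance functionals can have moduli of the orders $R_p$ and $R_1$, respectively.

\end{document}
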